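\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}

\newcommand{\mR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\hu}{{\widehat u}}
\newcommand{\tu}{{\widetilde u}}
\newcommand{\hl}{{\widehat\lambda}}

\begin{document}

\begin{center}
\textbf{\Large The gradient method with an optimized inner product:\\[1mm]
a short proof of the error estimates}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Novruzi and Protas proposed a Sobolev gradient method in which the weight defining the inner product is optimized at every iteration. Their main theorem states that one step contracts the error in the weighted norm, and that a projection of the new error is quadratically small. We derive both estimates from a completed square, the scalar mean value theorem and the Cauchy--Schwarz inequality. No convergence theorem for the gradient method or for Newton's method is invoked, and all constants are explicit. One clause of the original statement needs correction: a quadratic example shows that the contraction factor in the weighted norm cannot be independent of the weight. Our factor has the optimal order of dependence on the largest value of the weight. In the fixed norm defined by the Hessian at the minimizer we obtain a factor independent of the weight.
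\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the local behavior of a descent method for the problem
\begin{equation}\label{e:min}
e(\hu)=\min\{e(u),\ u\in H\},\qquad H=H^1_0(\Omega),
\end{equation}
where $\Omega\subset\mR^d$ is a Lipschitz domain. Every weight $\lambda$ bounded between two positive constants defines an inner product on $H$,
\begin{equation}\label{e:ip}
(v,w)_\lambda=\int_\Omega \lambda\,\nabla v\cdot\nabla w+vw\,dx,
\qquad \|v\|_\lambda^2=(v,v)_\lambda,\qquad \|v\|_H=\|v\|_1,
\end{equation}
and hence a Sobolev gradient $g(\lambda)$ of $e$ at $u$, see \cite{n10}. Kar\'atson and Neuberger \cite{kn07} characterized Newton's method as an asymptotically optimal descent method with a variable inner product. Novruzi and Protas \cite{np18} restrict the choice to a finite-dimensional family of weights. For a step size $\kappa$, they select the weight $\hl$ for which the update $\tu=u-\kappa g(\hl)$ minimizes the quadratic Taylor model of $e$. Their main result \cite[Theorem 3.4]{np18} asserts that, for $u$ near $\hu$,
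\begin{equation}\label{e:claim}
\|\tu-\hu\|_\hl\le\epsilon\,\|u-\hu\|_\hl,
\qquad
\|P_u(\tu-\hu)\|_H\le C\,\|u-\hu\|_H^2 .
\end{equation}
Here $P_u$ projects onto the tangent space of the family of gradients, $C$ is to depend only on $e$, and $\epsilon\in(0,1)$ only on $e$ and $\kappa$.\footnote{All numbering and all comments refer to the preprint \cite{np18}. We have not seen the full text of the later journal article \cite{np23}.}

The argument in \cite{np18} differentiates $g$ by the implicit function theorem and shows that $\kappa g(\hl)$ and Newton's step $h$ have the same projection. It then quotes the convergence theorem for Newton's method for the second estimate, and the one for the gradient method, in the norm $\|\cdot\|_\hl$, for the first. The latter theorem requires $\kappa$ to be small relative to $\hl$. But $\hl$ is chosen after $\kappa$, and the requirement can fail (Remark \ref{r:small}).

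We replace this chain by a direct calculation, starting from the fact that $\kappa g(\hl)$ is the admissible step nearest to $h$. It gives the second estimate in \eqref{e:claim} exactly as stated. It gives the first, with no restriction on $\hl$ and in a neighborhood independent of $\hl$, with
\[
\epsilon^2=1-\frac{c(e,\kappa)}{\max\{1,\|\hl\|_{L^\infty}\}},\qquad c(e,\kappa)>0 .
\]
We do not prove the clause that $\epsilon$ is independent of $\hl$, because it is false. Proposition \ref{p:example} shows that this formula cannot be improved except for the value of $c$. A factor depending only on $e$ and $\kappa$ does exist in a fixed norm (Corollary \ref{c:fixed}).

Several ingredients are known. The equality of the projections is due to \cite{np18}, and our bound on $u-h-\hu$ is the usual Taylor estimate behind Newton's method. Comparing an optimized step with a plain gradient step is the Cauchy-point argument of trust-region methods \cite[Chapter 4]{nw06}; it is applied to optimized preconditioners in \cite{fge24}. Corollary \ref{c:fixed} follows the pattern of the analysis of inexact Newton methods \cite{des82}. What we add is the observation that this comparison also gives contraction in the weighted norm, together with the counterexamples.

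Section \ref{s:method} recalls the method and Section \ref{s:errors} contains the proofs. The examples, which the proofs do not use, are in Section \ref{s:model}, and Section \ref{s:final} concludes.

\section{The gradient method with an optimal inner product}
\label{s:method}

As in \cite{np18}, let $e$ be three times Fr\'echet differentiable near $\hu$, with $e''$ uniformly coercive there. We use only the following consequence. There are $m,M,L,\delta_0>0$ such that, for $\|u-\hu\|_H\le\delta_0$ and $v,w\in H$,
\begin{align}
&m\|v\|_H^2\le e''(u;v,v)\le M\|v\|_H^2,\label{e:mM}\\
&|e''(u;v,w)-e''(\hu;v,w)|\le L\|u-\hu\|_H\|v\|_H\|w\|_H.\label{e:L}
\end{align}
Indeed, \eqref{e:L} holds for small $\delta_0$ because $e''$ is differentiable at $\hu$, and it implies the upper bound in \eqref{e:mM}.

Partition $\Omega$ into open Lipschitz cells $\Omega_1,\dots,\Omega_N$. Let $\Lambda\simeq\mR^N$ consist of the functions $\lambda=[\lambda_1,\dots,\lambda_N]$ which are constant on each cell, and let $\Lambda^+=(0,\infty)^N$. Fix $u$ with $\|u-\hu\|_H\le\delta_0$ and write
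\[
\langle v,w\rangle=e''(u;v,w),\qquad |v|=\langle v,v\rangle^{1/2}.
\]
The Riesz theorem defines the gradients $g(\lambda)$, $\lambda\in\Lambda^+$, and Newton's step $h$ by
\begin{equation}\label{e:gh}
(g(\lambda),v)_\lambda=e'(u;v)=\langle h,v\rangle,\qquad\forall v\in H.
\end{equation}
One step of the method is $\tu=u-\kappa g(\hl)$, where
\begin{equation}\label{e:j}
j(\hl)=\min_{\lambda\in\Lambda^+}j(\lambda),\qquad
j(\lambda)=\frac\kappa2|g(\lambda)|^2-e'(u;g(\lambda)).
\end{equation}
The isomorphism $v\mapsto(v,\cdot)_\lambda$ from $H$ to $H'$ is affine in $\lambda$. By the Neumann series its inverse, and therefore $g$, is differentiable in $\lambda$. We denote by $P_u$ the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $T_u=\{g'(\hl;\ell),\ \ell\in\Lambda\}$.

Finally, fix a constant weight $\mu\ge1$ such that $\kappa M\|v\|_H^2\le\|v\|_\mu^2$ on $H$. For small steps, as assumed in \cite{np18}, one takes $\mu=1$, which is allowed when $\kappa\le1/M$. If $\Omega$ is bounded, Poincar\'e's inequality provides such a $\mu$ for every $\kappa>0$. With $\theta=\kappa m/\mu$ we have
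\begin{equation}\label{e:theta}
\theta\|v\|_\mu^2\le\kappa|v|^2\le\|v\|_\mu^2,\qquad\forall v\in H.
\end{equation}
In particular $0<\theta\le1$. Neither $\mu$ nor $\theta$ depends on $u$, on $\hl$ or on the partition.

\section{Error analysis}
\label{s:errors}

Throughout, $z=u-\hu$ is the error and $s=u-\tu$ is the step, so that $\tu-\hu=z-s$.

\subsection{Error analysis: case $\hl\in\Lambda^+$}

Completing the square in \eqref{e:j} gives
\begin{equation}\label{e:square}
|h-\kappa g(\lambda)|^2=|h|^2+2\kappa j(\lambda).
\end{equation}
Thus $s$ is a point of the family $\{\kappa g(\lambda)\}$ nearest to $h$.

\begin{proposition}\label{p:three}
If $\hl\in\Lambda^+$ solves \eqref{e:j}, then
\[
{\rm(a)}\ \ P_u(h-s)=0,\qquad
{\rm(b)}\ \ |h-s|\le\Big(1-\frac\theta2\Big)|h|,\qquad
{\rm(c)}\ \ |z-h|\le\frac{2L}{\sqrt m}\|z\|_H^2 .
\]
\end{proposition}
\begin{pf}
(a) Since $\Lambda^+$ is open, the derivative of \eqref{e:square} vanishes at $\hl$. That is, $\langle h-s,g'(\hl;\ell)\rangle=0$ for all $\ell\in\Lambda$.

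(b) Let $g=g(\mu)$. By \eqref{e:gh} and \eqref{e:theta},
\[
2j(\mu)=\kappa|g|^2-2\|g\|_\mu^2\le-\|g\|_\mu^2,
\qquad
|h|^2=(g,h)_\mu\le\sqrt{\kappa/\theta}\,\|g\|_\mu|h|.
\]
Hence $2\kappa j(\hl)\le2\kappa j(\mu)\le-\theta|h|^2$, and \eqref{e:square} gives $|h-s|^2\le(1-\theta)|h|^2$.

(c) Let $v=h-z$. As $e'(\hu)=0$, the mean value theorem gives $t\in(0,1)$ with $\langle h,v\rangle=e'(u;v)=e''(\hu+tz;z,v)$. By \eqref{e:L} and \eqref{e:mM},
\[
|v|^2=e''(\hu+tz;z,v)-e''(u;z,v)\le2L\|z\|_H^2\|v\|_H\le\frac{2L}{\sqrt m}\|z\|_H^2|v|.
\]
\end{pf}

Both error estimates now follow.

\begin{theorem}\label{t:main}
Assume \eqref{e:mM} and \eqref{e:L}, and let $\|u-\hu\|_H\le\delta:=\min\{\delta_0,\theta m/(18L)\}$. Let $\hl\in\Lambda^+$ solve \eqref{e:j}, and put $\tu=u-\kappa g(\hl)$ and $\lambda^*=\max\{1,\hl_1,\dots,\hl_N\}$. Then
\begin{align}
\|\tu-\hu\|_\hl&\le\Big(1-\frac{\theta^2}{6\lambda^*}\Big)^{1/2}\|u-\hu\|_\hl,\label{e:lin}\\
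\|P_u(\tu-\hu)\|_H&\le\frac{2L}{m}\,\|u-\hu\|_H^2.\label{e:quad}
\end{align}
For \eqref{e:quad} it suffices that $\|u-\hu\|_H\le\delta_0$.
\end{theorem}
\begin{pf}
By (a), $\sqrt m\,\|P_u(z-s)\|_H\le|P_u(z-h)|\le|z-h|$, so (c) gives \eqref{e:quad}.

By (c) and the choice of $\delta$ we have $|z-h|\le\frac\theta9|z|$. Hence $|h|\ge\frac89|z|$ and $|z-h|\le\frac\theta8|h|$. Now \eqref{e:gh}, the Cauchy--Schwarz inequality and (b) give
\begin{align}
\|z\|_\hl^2-\|z-s\|_\hl^2
&=(s,2z-s)_\hl=\kappa\big\langle h,\ h+(h-s)+2(z-h)\big\rangle\nonumber\\
&\ge\kappa\Big(1-\Big(1-\frac\theta2\Big)-\frac\theta4\Big)|h|^2=\frac{\kappa\theta}4|h|^2.\label{e:drop}
\end{align}
Since $\kappa|h|^2\ge\frac23\kappa m\|z\|_H^2\ge\frac23\theta\|z\|_\hl^2/\lambda^*$, this proves \eqref{e:lin}.
\end{pf}

The norm in \eqref{e:lin} changes from one iteration to the next, so that estimate cannot be iterated directly. The following one can.

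\begin{corollary}\label{c:fixed}
Let $\|v\|_*=e''(\hu;v,v)^{1/2}$. Under the assumptions of Theorem \ref{t:main},
\begin{equation}\label{e:fixed}
\|\tu-\hu\|_*\le\Big(1-\frac{2\theta}9\Big)\|u-\hu\|_*.
\end{equation}
\end{corollary}
\begin{pf}
By (b) and $|z-h|\le\frac\theta9|z|$,
\[
|z-s|\le|z-h|+\Big(1-\frac\theta2\Big)|h|\le2|z-h|+\Big(1-\frac\theta2\Big)|z|\le\Big(1-\frac{5\theta}{18}\Big)|z|.
\]
By \eqref{e:mM}, \eqref{e:L} and the choice of $\delta$, each of the norms $|\cdot|$ and $\|\cdot\|_*$ is at most $(1+\frac\theta{18})^{1/2}$ times the other. Finally, $(1+\frac\theta{18})(1-\frac{5\theta}{18})\le1-\frac{2\theta}9$.
\end{pf}

In particular, any sequence of iterates starting in the ball $\|u-\hu\|_*\le\sqrt m\,\delta$ stays there and converges linearly, at a rate independent of the weights.

\begin{remark}\label{r:N1}\rm
If $N=1$ and $\Omega$ is bounded, the factor in \eqref{e:lin} is itself uniform. Let $\|v\|_H^2\le c_\Omega\|\nabla v\|_{L^2}^2$ on $H$ and $u\ne\hu$. By (b), $0<|h|\le2|s|/\theta$, so
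\[
\hl\,\|\nabla s\|_{L^2}^2\le\|s\|_\hl^2=\kappa\langle h,s\rangle\le\frac{2\kappa Mc_\Omega}\theta\|\nabla s\|_{L^2}^2 ,
\]
and $\hl\le2\kappa Mc_\Omega/\theta$. Section \ref{s:model} shows that uniformity fails for $N=2$.
\end{remark}

\subsection{Error analysis: case $\hl\in\partial\Lambda^+$}

The minimum in \eqref{e:j} need not be attained, and \cite{np18} also considers weights $\hl$ in $\partial\Lambda^+=[0,\infty]^N\setminus\Lambda^+$. The same calculation covers them. Let $\Omega_0$ and $\Omega_\infty$ be the unions of the cells where $\hl=0$ and $\hl=\infty$. We use the convention $\infty\cdot0=0$ in \eqref{e:ip}, so $\|v\|_\hl$ is finite exactly when $\nabla v=0$ in $\Omega_\infty$.

Boundary weights first arise as limits of minimizing sequences.

\begin{proposition}\label{p:limit}
Assume \eqref{e:mM}, \eqref{e:L} and $\|u-\hu\|_H\le\delta$. Let $(\lambda^k)$ be a minimizing sequence for \eqref{e:j} with $\lambda^k\to\hl\in\partial\Lambda^+$ and $g(\lambda^k)\rightharpoonup g$ weakly in $H$. Then $\tu=u-\kappa g$ satisfies \eqref{e:lin} and \eqref{e:fixed}, where $\lambda^*$ is the maximum of $1$ and the finite entries of $\hl$.
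\end{proposition}
\begin{pf}
By \eqref{e:square} and weak lower semicontinuity, $|h-s|\le|h-\kappa g(\mu)|$, so (b) holds. Part (c) does not involve $s$. This gives \eqref{e:fixed}.

The numbers $\|g(\lambda^k)\|_{\lambda^k}^2=e'(u;g(\lambda^k))$ are bounded, so $\nabla g=0$ in $\Omega_\infty$. Passing to the limit in \eqref{e:gh} gives $(g,v)_\hl=\langle h,v\rangle$ whenever $\nabla v=0$ in $\Omega_\infty$. If $\|z\|_\hl<\infty$, we may take $v=2z-s$, and \eqref{e:drop} yields \eqref{e:lin} as before. Otherwise \eqref{e:lin} is trivial.
\end{pf}

For the quadratic estimate, \cite[Theorem 3.13]{np18} imposes the assumptions on $e$ in a larger Hilbert space $\cH$. It consists of piecewise $H^1$ functions vanishing on $\partial\Omega$, carries the piecewise $H^1$ norm, and allows jumps across $\partial\Omega_0$. Let $F$ be the set of weights with the same zero entries and the same infinite entries as $\hl$. Let $V$ be the closed subspace of functions in $\cH$ which vanish in $\Omega_0$, are $H^1$ outside $\overline{\Omega}_0$, and are constant on each cell of $\Omega_\infty$. For $\lambda\in F$ the gradient of \cite[Definition 3.7]{np18} is
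\[
g(\lambda)=g_0\mathbf 1_{\Omega_0}+y(\lambda),\qquad
y(\lambda)\in V,\quad (y(\lambda),v)_\lambda=e'(u;v)\quad\forall v\in V,
\]
where the $L^2$ representative $g_0$ of $e'(u)$ on $\Omega_0$ is assumed to be $H^1$ there. On $V$ the form $(\cdot,\cdot)_\lambda$ is coercive and affine in the finite positive entries of $\lambda$, so $g$ is again differentiable in these entries. Define $T_u$ by varying only them, and define $h$ and $P_u$ in $\cH$.

\begin{proposition}\label{p:face}
Suppose that $\hu$ minimizes $e$ in $\cH$, that \eqref{e:mM} and \eqref{e:L} hold in $\cH$, and that $\|u-\hu\|_\cH\le\delta_0$. If $\hl$ minimizes $j$ on $F$, in particular if it minimizes $j$ on $\partial\Lambda^+$, then $\tu=u-\kappa g(\hl)$ satisfies \eqref{e:quad} with $\cH$ in place of $H$.
\end{proposition}
\begin{pf}
Differentiating \eqref{e:square} along $F$ gives (a), and the proof of (c) is valid in any Hilbert space. Estimate \eqref{e:quad} uses nothing else.
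\end{pf}

\section{Model problems and sharpness of the estimates}
\label{s:model}

\subsection{Dependence of the contraction factor on the weight}

Let $\Omega=\{|x|<2\}\subset\mR^d$, with cells $\Omega_1=\{|x|<1\}$ and $\Omega_2=\{1<|x|<2\}$. The step sizes below may tend to zero, so requiring $\kappa$ to be small does not exclude the example.

\begin{proposition}\label{p:example}
For any sequence $(\kappa_n)_{n\ge1}$ of positive numbers there is a continuous coercive quadratic form $e$ on $H$, with minimizer $\hu=0$, having the following property. For each $\kappa=\kappa_n$ there are $\nu,K>0$ and points $u\ne0$ arbitrarily close to $0$ such that, for every $t>0$, the weight $\hl=[t,\nu]$ solves \eqref{e:j} and
\[
\|\tu-\hu\|_\hl^2\ge\Big(1-\frac Kt\Big)\|u-\hu\|_\hl^2 .
\]
\end{proposition}
\begin{pf}
Give $H$ the equivalent inner product $D(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$. Choose an odd function $\psi\in C_c^\infty(\Omega_1)$ and radial functions $\varphi_n\in C_c^\infty(\Omega_2)$ supported in pairwise disjoint shells, all of $D$-norm one. By letting $\varphi_n$ oscillate we can make $\sigma_n=\|\varphi_n\|_{L^2}>0$ as small as we like. Take it so small that $\nu_n=\kappa_n-\sigma_n^2$ is positive and the functional
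\[
r_n(v)=\frac1{\kappa_n}\Big(\int_\Omega\varphi_nv\,dx-\sigma_n^2D(\varphi_n,v)\Big)+\sigma_nD(\psi,v)
\]
has norm at most $2^{-n-2}$. Set
\[
e(v)=\frac12D(v,v)+\sum_{n\ge1}D(\varphi_n,v)\,r_n(v).
\]
The Hessian $\langle\cdot,\cdot\rangle$ is constant, and $\frac12D(v,v)\le|v|^2\le\frac32D(v,v)$. Since $r_k(\varphi_n)=0$ for all $k$ and $n$,
\[
\langle\varphi_n,v\rangle=D(\varphi_n,v)+r_n(v)=\kappa_n^{-1}(\varphi_n,v)_{\nu_n}+\sigma_nD(\psi,v).
\]
Fix $n$ and drop the index. Define $u$ by $\langle u,v\rangle=\kappa^{-1}(\varphi,v)_\nu$ for all $v\in H$. Then $h=u$ and
\begin{equation}\label{e:res}
\langle\varphi-u,v\rangle=\sigma D(\psi,v),\qquad\forall v\in H.
\end{equation}

Because $\varphi$ is supported in $\Omega_2$, equation \eqref{e:gh} gives $\kappa g([t,\nu])=\varphi$ for every $t>0$. All weights and the functional $e'(u)$ are invariant under $x\mapsto-x$, so every $g(\lambda)$ is even, by uniqueness. The right-hand side of \eqref{e:res} vanishes for even $v$, so $\varphi$ is the even function nearest to $h$. By \eqref{e:square}, every $\hl=[t,\nu]$ solves \eqref{e:j}.

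Next, $A=\|\nabla u\|_{L^2(\Omega_1)}^2$ is positive. Otherwise \eqref{e:res} with $v=\varphi-u$ would give $u=\varphi$, and then $v=\psi$ would give $\sigma=0$. Thus $\|u\|_\hl^2\ge At$ with $A>0$, whereas
\[
\|u\|_\hl^2-\|\tu\|_\hl^2=(\varphi,2u-\varphi)_\nu
\]
does not depend on $t$. This gives the inequality. Replacing $u$ by $\tau u$, $\tau>0$, multiplies $g$ by $\tau$ and $j$ by $\tau^2$, and so preserves both the minimizers and the inequality.
\end{pf}

Letting $t\to\infty$ shows that no $\epsilon(e,\kappa)<1$ can serve in \eqref{e:claim}, and that the order $1/\lambda^*$ in \eqref{e:lin} is optimal.

\begin{remark}\label{r:small}\rm
For a quadratic energy, the gradient iteration with a frozen weight $\hl$ is a contraction in $\|\cdot\|_\hl$ only if $\kappa|v|^2<2\|v\|_\hl^2$ for all $v\neq0$. If $t<\kappa/4$ in the example, rapidly oscillating functions supported in $\Omega_1$ violate this condition. The classical convergence theorem is then inapplicable, although \eqref{e:lin} holds.
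\end{remark}

\subsection{Minimization over the boundary alone}

In \cite[Theorem 3.13]{np18} contraction is also asserted for a weight which minimizes $j$ only over $\partial\Lambda^+$. This is not enough. Take $\Omega=(0,\pi)$, $N=1$, $e(v)=\frac12\int_0^\pi(v')^2dx$, $\kappa=2/n^2$ and $u=\tau\sin nx$ with $\tau\ne0$. Then $\cH=H$, $\partial\Lambda^+=\{0,\infty\}$, $h=u$, $\kappa g(0)=2u$ and $g(\infty)=0$. By \eqref{e:square}, $j(0)=j(\infty)=0$. Thus $\hl=0$ is a minimizer on the boundary, but $\tu=-u$. This is why Proposition \ref{p:limit} is stated for limits of minimizing sequences of \eqref{e:j}.

\section{Conclusions}
\label{s:final}

The two error estimates come from two properties of the admissible step nearest to Newton's step. Its residual $h-s$ is orthogonal to the tangent space, which gives the quadratic estimate. The residual is also no larger than that of a plain gradient step, which gives the contraction. The contraction factor is uniform in the norm of the Hessian at the minimizer. In the weighted norm it is always less than one, but it can approach one when the optimal weight is large.

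\end{document}
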